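\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{\huge Tight Hellinger-Type Bounds for Many Measures and the Minimax Error of Mean Estimation with Unknown Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tight lower bound for the Hellinger distance with given means and variances says that two measures are far apart when their intervals $m\pm\eps\sigma$ do not overlap. We find the corresponding tight bounds for many measures on $\R^d$ whose covariance ellipsoids have no common point. We then determine how well a mean can be estimated in the Mahalanobis norm, from $n$ samples and with confidence $1-\delta$, when the covariance is finite and unknown. In every fixed dimension we obtain the exact minimax error exponent and the sharp constant $c_d$ in the squared error $c_d\log(1/\delta)/n$. The Gaussian value $c_d=2$ holds only for $d=1$, and $c_d\sim d/\log d$. For finite samples and $d\ge2$, the minimax squared error has order $d\log(d/\delta)/(n\log d)$ whenever this quantity is small, which closes a gap left by Chen and Cherapanamjeri. A reweighting iteration for the multivariate Student likelihood attains this rate, with the sharp constant when $d$ and $\log(1/\delta)/\log d$ are large.
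\end{abstract}

\section{Introduction}
Lower bounds for divergences in terms of moments limit how similar two probability measures can be when their means differ. For measures on the real line, Nishiyama~\cite{N20} proved the tight bound
\begin{align}\label{eq:N}
H^2(P,Q)\ge 1-\frac{1}{\sqrt{1+\eps^2}},\qquad \eps=\frac{|m_P-m_Q|}{\sigma_P+\sigma_Q},
\end{align}
for the squared Hellinger distance. It is attained on a two-point set, as are the analogous bounds for the relative entropy~\cite{NS20} and for the $\alpha$-divergences with $\alpha\in[-1,2]$~\cite{N21}. Degenne and Mathieu~\cite{DM24} used \eqref{eq:N} to derive lower bounds for estimating a mean under finite variance, and van Parys and Zwart~\cite{PZ26} studied optimal estimators for one-dimensional moment classes.

The denominator $\sigma_P+\sigma_Q$ in \eqref{eq:N} measures each distribution in its own scale. This is what is needed when the variance is unknown. On the line, an unknown variance costs nothing asymptotically: the Gaussian error $\sigma\sqrt{2\log(1/\delta)/n}$, reached by Catoni~\cite{C12} for known $\sigma$, was reached by Lee and Valiant~\cite{LV21} for unknown $\sigma$. In $\R^d$, the error in the scale of the distribution is the Mahalanobis error, which controls every linear functional relative to its own standard deviation. If the covariance is known, its optimal order is $\sqrt{(d+\log(1/\delta))/n}$~\cite{LM19}; see~\cite{GHP24} for work on the constant. If the covariance is unknown, Chen and Cherapanamjeri~\cite{CC23} discovered that dimension and confidence multiply. They constructed an estimator with error $O(\sqrt{d\log(1/\delta)/n})$ and proved a lower bound that matches it up to a logarithmic factor in $d$.

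In this note, we extend \eqref{eq:N} to any number of measures on $\R^d$ and find the minimax Mahalanobis error with unknown covariance. Theorem~\ref{th:div} gives the divergence bounds. Theorem~\ref{th:fixed} shows that one of them is the exact minimax error exponent, and that the Gaussian constant is unattainable for every $d\ge2$. Theorem~\ref{th:high} gives the finite-sample rate, the sharp constant in high dimension, and a polynomial-time estimator that attains both. We end with two open problems.

\section{Lower bounds and the minimax error}
\subsection{Preliminaries}
Throughout, $k:=d+1$, logarithms are natural, $D(Q\|P)$ is the relative entropy, and
\begin{align}
h(\eps):=\frac{\eps^2}{1+\eps^2}.
\end{align}

\begin{definition}
Let $\cP_d$ be the set of probability measures $P$ on $\R^d$ with mean $m_P$ and finite, nonsingular covariance $\Sigma_P$. Put $\|a\|_P:=(a^{\mathrm T}\Sigma_P^{-1}a)^{1/2}$. An affine function $t$ is \emph{standardized for $P$} if it has mean $0$ and variance $1$ under $P$.
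\end{definition}
By the Cauchy--Schwarz inequality, every affine function $y$ satisfies
\begin{align}\label{eq:affine}
|y(a)-\E_Py|\le \|a-m_P\|_P\sqrt{\mathrm{Var}_P(y)},\qquad a\in\R^d.
\end{align}

\begin{definition}
The \emph{separation} of $P_1,\dots,P_N\in\cP_d$ is
\begin{align}\label{eq:sep}
\sep(P_1,\dots,P_N):=\min_{a\in\R^d}\max_i\|a-m_{P_i}\|_{P_i}.
\end{align}
Their \emph{affinity}~\cite{M67} is $\rho(P_1,\dots,P_N):=\int(p_1\cdots p_N)^{1/N}\dd\mu$, where the $p_i$ are densities with respect to a dominating measure $\mu$.
\end{definition}
The separation is the smallest radius at which the covariance ellipsoids have a common point. For two measures on the line it is the number $\eps$ in \eqref{eq:N}, and $\rho=1-H^2$.

\begin{definition}
For $\eps>0$, let
\begin{align}\label{eq:E}
E_d(\eps):=\inf_{\pi}\ \sup_{\omega,\beta}\ \min_{z}\ \sum_{i=1}^{k}\omega_i\log(1-\beta_i+\beta_iz_i^2).
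\end{align}
Here $\pi$ and $\omega$ are probability vectors in $\R^k$, all $\pi_i$ are positive, $\beta\in[0,1)^k$, and $z\in[0,\infty)^k$ satisfies $\sum_i\pi_iz_i=\sqrt{1+\eps^2}$.
\end{definition}
The choices $\beta=0$ and $z_1=\dots=z_k$ show that $0\le E_d(\eps)\le\log(1+\eps^2)$. Multiplying $z$ by $c\ge1$ increases the sum in \eqref{eq:E} by an amount between $0$ and $2\log c$. Hence $E_d$ is continuous and nondecreasing.

\begin{definition}
An \emph{estimator} $\hat m$ is a Borel function of independent samples $X_1,\dots,X_n\sim P$. The \emph{minimax error probability} is
\begin{align}
p_{n,d}(\eps):=\inf_{\hat m}\sup_{P\in\cP_d}P^n\bigl(\|\hat m-m_P\|_P>\eps\bigr).
\end{align}
The \emph{minimax error} $R(n,d,\delta)$ is the infimum of all $\eps$ for which some estimator satisfies $P^n(\|\hat m-m_P\|_P>\eps)\le\delta$ for every $P\in\cP_d$.
\end{definition}

\begin{definition}\label{def:student}
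Let $\xi\in(0,1)$, $\gamma:=\xi/k$ and $v_j:=(1,X_j)\in\R^k$. The \emph{Student iteration} starts from $w_j^{(0)}:=1/(n(1-\xi))$ and sets
\begin{align}\label{eq:iter}
A_l:=\sum_{j=1}^nw_j^{(l)}v_jv_j^{\mathrm T},\qquad
w_j^{(l+1)}:=\frac{1}{n\,(1-\xi+\gamma\, v_j^{\mathrm T}A_l^{+}v_j)},\qquad
\hat m_l:=\frac{\sum_jw_j^{(l)}X_j}{\sum_jw_j^{(l)}},
\end{align}
where $A^+$ denotes the pseudoinverse.
\end{definition}
Since $v_j$ lies in the range of $A_l$, the weights do not change under invertible affine maps of the data. Thus $\hat m_l$ is affine equivariant. The iteration is classical~\cite{KT91}: its nonsingular fixed points solve the likelihood equations for location and scatter of the multivariate Student distribution with $1/\gamma-d$ degrees of freedom.

\subsection{Main results}
\begin{theorem}\label{th:div}
Let $P_1,\dots,P_N\in\cP_d$ have separation at least $\eps>0$.
\begin{enumerate}[a)]
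\item The affinity satisfies
\begin{align}\label{eq:aff}
\rho(P_1,\dots,P_N)\le(1+\eps^2)^{-1/N}.
\end{align}
\item Every probability measure $Q$ on $\R^d$ satisfies
\begin{align}\label{eq:rad}
\max_iD(Q\|P_i)\ge E_d(\eps).
\end{align}
\item For every $d$ and $\eps$, the infimum of the left side of \eqref{eq:rad} over $Q$ and over all such families equals $E_d(\eps)$. Families with $N=d+1$ suffice.
\end{enumerate}
\end{theorem}
\begin{proof}
See Subsection~\ref{sub:proofs}.
\end{proof}

\begin{remark}
For $N=2$ and $d=1$, \eqref{eq:aff} is \eqref{eq:N}. Example a) below shows that \eqref{eq:aff} is tight for every $N\ge2$. For both \eqref{eq:aff} and \eqref{eq:rad}, tightness is meant as a function of the separation, and not for each individual list of means and covariances.
\end{remark}

\begin{proposition}\label{prop:E}
The function $E_d$ has the following properties.
\begin{enumerate}[a)]
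\item $E_d(\eps)\ge\frac1{d+1}\log(1+\eps^2)$, with equality for $d=1$.
\item The limit
\begin{align}\label{eq:cd}
c_d:=\lim_{\eps\to0}\frac{\eps^2}{E_d(\eps)}=\sup_{\eps>0}\frac{h(\eps)}{E_d(\eps)}
\end{align}
exists. We have $c_1=2$, and $2.2<c_d\le d+1$ for $d\ge2$.
\item As $d\to\infty$, uniformly in $\eps>0$,
\begin{align}\label{eq:Easy}
E_d(\eps)=(1+o(1))\,\frac{\eps^2}{1+\eps^2}\cdot\frac{\log\bigl(d(1+\eps^2)\bigr)}{d}.
\end{align}
In particular, $c_d=(1+o(1))\,d/\log d$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Subsection~\ref{sub:proofs}.
\end{proof}

The next theorem shows that \eqref{eq:rad} governs mean estimation exactly.

\begin{theorem}\label{th:fixed}
Fix $d\ge1$.
\begin{enumerate}[a)]
\item If $T:=nE_d(\eps)\ge1$, then
\begin{align}\label{eq:pn}
p_{n,d}(\eps)\le e^{d+3}(2T)^{d(d+3)/2}e^{-T}.
\end{align}
\item Let $n\to\infty$. If $\eps>0$ is fixed, or if $\eps\to0$ and $n\eps^2\to\infty$, then
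\begin{align}
-\log p_{n,d}(\eps)=(1+o(1))\,nE_d(\eps).
\end{align}
\item If $\delta\to0$ and $\log(1/\delta)/n\to0$, then
\begin{align}
R(n,d,\delta)=(1+o(1))\sqrt{\frac{c_d\log(1/\delta)}{n}}.
\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}
See Subsection~\ref{sub:proofs}.
\end{proof}

\begin{remark}
For $d=1$, Item c) is the theorem of Lee and Valiant~\cite{LV21}. Since $c_d>2$ for $d\ge2$, their guarantee cannot hold in all directions at once for a single vector $\hat m$, even in the plane.
\end{remark}

The prefactor in \eqref{eq:pn} is large when $d$ is large, and we know no efficient way to compute the estimator behind it. The Student iteration has neither drawback.

\begin{theorem}\label{th:high}
Let $0<\delta\le1/8$, and put
\begin{align}
\Lambda:=\log\frac{3k}{\delta},\qquad \xi_*:=\frac{k\log(k/\delta)}{n\log k}.
\end{align}
\begin{enumerate}[a)]
\item Let $K>e$, and suppose that $\xi:=k\Lambda/(n(\log K-1))<1$. For every $P\in\cP_d$, with probability at least $1-\delta$, all Student iterates with $l\ge\Lambda\log K$ satisfy
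\begin{align}\label{eq:student}
\|\hat m_l-m_P\|_P\le\sqrt{\frac{\xi}{1-\xi}}+\frac{4}{1-\xi}\biggl(\sqrt{\frac dn}+\sqrt{\frac{K\Lambda}{n}}\biggr).
\end{align}
\item There are universal constants $c,C>0$ such that, whenever $\xi_*\le1/8$,
\begin{align}
c\sqrt{\xi_*}\le R(n,d,\delta)\le C\sqrt{\xi_*}.
\end{align}
The upper bound is attained in Item a) with $K=e^2\sqrt k$.
\item If $d\to\infty$, $\log(1/\delta)/\log d\to\infty$ and $\limsup\xi_*<1$, then
\begin{align}
R(n,d,\delta)=(1+o(1))\sqrt{\frac{\xi_*}{1-\xi_*}}.
\end{align}
This value is attained in Item a) with $K=k/\log^2k$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Subsection~\ref{sub:proofs}.
\end{proof}

\begin{remark}
The order of the lower bound in Item b), and the idea of proving it with measures on a simplex that nearly vanish at one vertex, are essentially due to~\cite{CC23}. The new parts are the matching upper bound, which improves that of~\cite{CC23} by a factor of order $\sqrt{\log d}$ when $\delta\le1/d$, and the sharp constant in Item c). In both items the estimator uses $O(\log k\,\log(k/\delta))$ iterations of $O(nd^2)$ arithmetic operations each.
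\end{remark}

\subsection{Examples}
We evaluate the bounds of Theorem~\ref{th:div} on three finite families. They are also used in the proof of Proposition~\ref{prop:E}.
\begin{enumerate}[a)]
\item \emph{Two points.} Let $P_1$ be Bernoulli with parameter $p$, and let $P_2,\dots,P_N$ be Bernoulli with parameter $s\to0$. Then $\rho^N\to1-p$ and $1+\sep^2\to1/(1-p)$, so \eqref{eq:aff} cannot be improved.

Next, let $P_1,P_2,Q$ be Bernoulli with parameters $(1+w)/2$, $(1-w)/2$, $1/2$, where $w^2=h(\eps)$. The separation is $\eps$, and $D(Q\|P_i)=\frac12\log(1+\eps^2)$. Thus $E_1(\eps)\le\frac12\log(1+\eps^2)$.

\item \emph{Three points in the plane.} On the vertices of a triangle, and for small $s>0$, take
\begin{align*}
Q&=(1-2s,\ s,\ s),& P_1&=(1-4.7s,\ 2.35s,\ 2.35s),\\
P_2&=(1-1.16s,\ 0.16s,\ s),& P_3&=(1-1.16s,\ s,\ 0.16s).
\end{align*}
Up to $O(s^2)$, the divergences $D(Q\|P_i)$ equal $(2.7-2\log2.35)s$ for $i=1$ and $(\log6.25-0.84)s$ for $i=2,3$. All are below $0.993s$ for small $s$.

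If $a$ has barycentric coordinates $y_0,y_1,y_2$, then $\|a-m_P\|_P^2=\sum_j(y_j-P(j))^2/P(j)$. By symmetry and convexity, the minimum in \eqref{eq:sep} is attained with $y_1=y_2=ts$ for some real $t$. Dropping the term $j=0$ gives
\begin{align*}
\sep^2\ge s\min_t\max\Bigl\{\frac{2(2.35-t)^2}{2.35},\ \frac{(t-0.16)^2}{0.16}+(1-t)^2\Bigr\}\ge2.195s.
\end{align*}
For the last step, use the first entry when $t\le0.744$ and the second when $t\ge0.744$. Taking products with a common Gaussian on $\R^{d-2}$ changes neither the separation nor the divergences. Hence, for all $d\ge2$ and small $s$,
\begin{align}\label{eq:plane}
E_d\bigl(\sqrt{2.195s}\bigr)\le0.993s.
\end{align}

\item \emph{A simplex and its center.} Let $\eta\in(0,1)$, $K=k(1+\eps^2)/\eta$ and $\xi=h(\eps)/(1-k/K)$. Then $\xi<1$ and $\xi\le h(\eps)/(1-\eta)$. Let $Q$ give mass $\xi/k$ to each vertex of a simplex in $\R^d$ and mass $1-\xi$ to its barycenter. Obtain $P_i$ by dividing the mass of vertex $i$ by $K$ and moving the difference to another vertex.

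Then $\mathrm dQ/\mathrm dP_i\le1$ away from vertex $i$, so $D(Q\|P_i)\le(\xi/k)\log K$. The $i$th barycentric coordinate satisfies
\begin{align*}
\E_{P_i}y_i^2=\frac{1-\xi}{k^2}+\frac{\xi}{kK}=\frac{1-h(\eps)}{k^2}.
\end{align*}
By Lemma~\ref{lem:simplex} below, the separation is at least $\eps$. Therefore
\begin{align}\label{eq:Eupper}
E_d(\eps)\le\frac{h(\eps)}{(1-\eta)k}\log\frac{k(1+\eps^2)}{\eta}.
\end{align}
\end{enumerate}

\subsection{Proofs}\label{sub:proofs}
We begin with six lemmas. The first three give lower bounds for divergences, and the last three construct families that are hard to distinguish.

\begin{lemma}\label{lem:balance}
If $\sep(P_1,\dots,P_N)=\eps>0$, there are a set $I$ of at most $k$ indices, positive weights $(\pi_i)_{i\in I}$ with sum $1$, and functions $t_i$ standardized for $P_i$, such that $\sum_{i\in I}\pi_it_i(x)=\eps$ for all $x\in\R^d$.
\end{lemma}
\begin{proof}
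Let $a$ attain the minimum in \eqref{eq:sep}. For each $i$ with $\|a-m_{P_i}\|_{P_i}=\eps$, the gradient of this distance at $a$ is $u_i=\Sigma_{P_i}^{-1}(a-m_{P_i})/\eps$. The function $t_i(x)=\langle u_i,x-m_{P_i}\rangle$ is standardized for $P_i$, and $t_i(a)=\eps$. By optimality of $a$, the origin lies in the convex hull of these $u_i$. By Carath\'eodory's theorem, it is a convex combination of at most $k$ of them. The same combination of the $t_i$ has zero gradient and equals $\eps$ at $a$.
\end{proof}

\begin{lemma}\label{lem:product}
For every probability vector $\pi$ and all real $z_i$,
\begin{align}
\prod_i(1-\pi_i+\pi_iz_i^2)\ge\Bigl(\sum_i\pi_iz_i\Bigr)^2.
\end{align}
\end{lemma}
\begin{proof}
Let $J=\{i:z_i^2>1\}$, $\alpha=\sum_{i\in J}\pi_i$, $U=\sum_{i\in J}\pi_iz_i^2$ and $V=\sum_{i\notin J}\pi_iz_i^2$. The inequality $\prod(1+a_i)\ge1+\sum a_i$ holds when the numbers $a_i\ge-1$ have a common sign. Apply it to $J$ and to its complement. The product in the lemma is then at least
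\begin{align*}
(U+1-\alpha)(\alpha+V)\ge\bigl(\sqrt{\alpha U}+\sqrt{(1-\alpha)V}\bigr)^2\ge\Bigl(\sum_i\pi_i|z_i|\Bigr)^2,
\end{align*}
where both steps use the Cauchy--Schwarz inequality.
\end{proof}

For $P\in\cP_d$, let $\cG_\eps(P)$ be the convex hull of the constant $1$ and the functions $(1+\eps t)^2/(1+\eps^2)$ with $t$ standardized for $P$. It depends only on $(m_P,\Sigma_P)$. Its members are nonnegative polynomials of degree at most two with $\E_PG=1$. It is therefore a compact convex set of dimension at most $g:=d(d+3)/2$.

\begin{lemma}\label{lem:cert}
Let $\sep(P_1,\dots,P_N)\ge\eps>0$ and $r<E_d(\eps)$. There are indices $i_1,\dots,i_k$, a probability vector $\omega$, and functions $G_j\in\cG_\eps(P_{i_j})$ bounded away from zero, such that
\begin{align}\label{eq:cert}
\sum_{j=1}^k\omega_j\log G_j(x)\ge r\qquad\text{for all }x\in\R^d.
\end{align}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:balance}. By repeating an index and splitting its weight if necessary, we get exactly $k$ positive weights with $\sum_j\pi_jt_j\ge\eps$ everywhere. For this $\pi$, choose $\omega$ and $\beta$ so that the minimum in \eqref{eq:E} is at least $r$. Put
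\begin{align*}
z_j=\frac{|1+\eps t_j|}{\sqrt{1+\eps^2}},\qquad G_j=1-\beta_j+\beta_jz_j^2.
\end{align*}
At each $x$ we have $\sum_j\pi_jz_j(x)\ge\sqrt{1+\eps^2}$. Scaling $z(x)$ down to obtain equality can only decrease the sum in \eqref{eq:E}, which proves \eqref{eq:cert}.
\end{proof}

\begin{lemma}\label{lem:simplex}
Let $y_1,\dots,y_k$ be the barycentric coordinates of a nondegenerate simplex in $\R^d$, and let $\pi$ be a positive probability vector. If $P_1,\dots,P_k\in\cP_d$ satisfy $\E_{P_i}y_i^2\le\pi_i^2(1-h(\eps))$ for all $i$, their separation is at least $\eps$. If all these inequalities are strict, it is greater than $\eps$.
\end{lemma}
\begin{proof}
Let $a$ attain the minimum in \eqref{eq:sep}. Since $\sum_iy_i(a)=1$, some $i$ has $y_i(a)\ge\pi_i$. By \eqref{eq:affine} and the Cauchy--Schwarz inequality,
\begin{align*}
\pi_i^2\le y_i(a)^2\le\bigl(1+\|a-m_{P_i}\|_{P_i}^2\bigr)\,\E_{P_i}y_i^2.
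\end{align*}
Both claims follow because $1-h(\eps)=1/(1+\eps^2)$.
\end{proof}

\begin{lemma}\label{lem:construct}
Let $\eps_0>0$ and $\eta>0$. There are a probability measure $Q$, measures $P_1,\dots,P_k\in\cP_d$ and a point mass $O$ with the following properties.
\begin{enumerate}[1)]
\item Each $\mathrm dQ/\mathrm dP_i$ is bounded, and $D(Q\|P_i)\le E_d(\eps_0)+\eta$.
\item For $0<\eps\le\eps_0$ and $\lambda=h(\eps)/h(\eps_0)$, the measures $(1-\lambda)O+\lambda P_i$ have separation greater than $\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
By continuity of $E_d$, there are $\eps_1>\eps_0$ and $\pi$ such that the value $V$ of the supremum in \eqref{eq:E}, taken at $\eps_1$, is less than $E_d(\eps_0)+\eta$. Identify the set of admissible $z$ with a simplex in $\R^d$. Its barycentric coordinates are $y_i=\pi_iz_i/\sqrt{1+\eps_1^2}$.

For probability measures $Q$ on this simplex, put
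\begin{align*}
F(Q;\omega,\beta)=\sum_i\omega_i\,\E_Q\log(1-\beta_i+\beta_iz_i^2).
\end{align*}
This function is affine and continuous on the weakly compact convex set of all such $Q$. It is concave in the variables $(\omega_i,\omega_i\beta_i)_{i\le k}$, which range over a convex set, because it is a sum of perspectives of concave functions. Under these conditions, Fan's minimax theorem~\cite{F53} gives $\min_Q\sup_{\omega,\beta}F=\sup_{\omega,\beta}\min_QF=V$. Hence some $Q$ satisfies
\begin{align*}
\varphi_i(b):=\E_Q\log(1-b+bz_i^2)\le V\qquad\text{for all }i\text{ and all }b\in[0,1).
\end{align*}

We now construct $P_i'$ on the simplex with $\E_{P_i'}z_i^2\le1$ and $D(Q\|P_i')\le V$, following the duality argument of~\cite{HT10}. With $G_b=1-b+bz_i^2$, differentiation gives
\begin{align*}
\E_Q[1/G_b]=1-b\varphi_i'(b),\qquad \E_Q[z_i^2/G_b]=1+(1-b)\varphi_i'(b).
\end{align*}
There are three cases.
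\begin{itemize}
\item If $\varphi_i'(0)\le0$, take $P_i'=Q$.
\item If $\varphi_i'(b)=0$ for some $b\in(0,1)$, take $\mathrm dP_i'=\mathrm dQ/G_b$. Then $D(Q\|P_i')=\varphi_i(b)$.
\item If $\varphi_i'>0$ on $[0,1)$, Fatou's lemma gives $\E_Qz_i^{-2}\le1$. Take $\mathrm dP_i'=z_i^{-2}\mathrm dQ$ and add the missing mass at a vertex where $z_i=0$. Then $D(Q\|P_i')=\E_Q\log z_i^2\le\varphi_i(b)-\log b$, and we let $b\to1$.
\end{itemize}
In each case $\mathrm dQ/\mathrm dP_i'$ is bounded, and $\E_{P_i'}y_i^2\le\pi_i^2(1-h(\eps_1))$.

Let $P_i$ be the mixture of $P_i'$ with a sufficiently small positive amount of the uniform measure on the vertices. Then $P_i\in\cP_d$, Property 1) holds, and $\E_{P_i}y_i^2<\pi_i^2(1-h(\eps_0))$. Let $O$ be the unit mass at the point $y=\pi$. Under $(1-\lambda)O+\lambda P_i$, the expectation of $y_i^2$ is less than $\pi_i^2(1-\lambda h(\eps_0))=\pi_i^2(1-h(\eps))$. Lemma~\ref{lem:simplex} gives Property 2).
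\end{proof}

\begin{lemma}\label{lem:finite}
Let $0<\eta\le1/8$, $0<\zeta<1$ and $M\ge4d/(\eta^2(1-\zeta))$. Suppose that an integer $\tau\ge0$ satisfies
\begin{align*}
\Pr\bigl(\mathrm{Bin}(n,\zeta/d)>\tau\bigr)\le\eta,\qquad \delta M^\tau\le\eta.
\end{align*}
Then, with $\zeta'=(1-4\eta)\zeta$,
\begin{align}\label{eq:finite}
R(n,d,\delta)^2\ge(1-\eta)^2\frac{\zeta'}{1-\zeta'}.
\end{align}
\end{lemma}
\begin{proof}
Suppose that an estimator $\hat m$ has error at most $\eps$ with probability at least $1-\delta$ on all of $\cP_d$, where $\eps^2$ is less than the right side of \eqref{eq:finite}. In particular, $\eps^2\le\zeta/(1-\zeta)$.

Take a simplex with vertices $0,\dots,d$ and barycentric coordinates $y_0,\dots,y_d$. Let $Q$ give mass $1-\zeta$ to vertex $0$ and mass $q=\zeta/d$ to each other vertex. For $i\ge1$, obtain $P_i$ by lowering the mass of vertex $i$ to $q/M$ and moving the difference to vertex $0$. If $\|\hat m-m_{P_i}\|_{P_i}\le\eps$, then \eqref{eq:affine} and the assumption on $M$ give
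\begin{align*}
y_i(\hat m)\le q/M+\eps\sqrt{q/M}\le\eta q.
\end{align*}
On samples that contain vertex $i$ at most $\tau$ times, $\mathrm dQ^n/\mathrm dP_i^n\le M^\tau$. Hence
\begin{align*}
Q^n\bigl(y_i(\hat m)>\eta q\bigr)\le\eta+M^\tau\delta\le2\eta.
\end{align*}

Let $S=\{i\ge1:y_i(\hat m)\le\eta q\}$. By Markov's inequality, $Q(S)\ge\zeta'$ with $Q^n$-probability at least $1/2$. On this event, apply \eqref{eq:affine} to $\sum_{i\in S}y_i$. Under $Q$ this function is Bernoulli with parameter $Q(S)$, and its value at $\hat m$ is at most $\eta Q(S)$. We obtain
\begin{align*}
\|\hat m-m_Q\|_Q^2\ge(1-\eta)^2\frac{Q(S)}{1-Q(S)}>\eps^2.
\end{align*}
This is a contradiction, since $\delta\le\eta<1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:div}]
For Item a), we may assume that the separation equals $\eps$. Apply Lemma~\ref{lem:balance}. For $i\in I$ put $z_i=(1+\eps t_i)/\sqrt{1+\eps^2}$ and $G_i=1-\pi_i+\pi_iz_i^2$, and for $i\notin I$ put $G_i=1$. Then $\E_{P_i}G_i=1$, and $\prod_iG_i\ge1+\eps^2$ everywhere by Lemma~\ref{lem:product}. H\"older's inequality yields
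\begin{align*}
(1+\eps^2)^{1/N}\rho\le\int\prod_i(G_ip_i)^{1/N}\dd\mu\le1.
\end{align*}

For Item b), integrate \eqref{eq:cert} with respect to $Q$. Jensen's inequality gives $\E_Q\log G\le D(Q\|P)+\log\E_PG$, so $\max_iD(Q\|P_i)\ge r$ for every $r<E_d(\eps)$.

Item c) is Lemma~\ref{lem:construct} with $\eps_0=\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:E}, Items a) and b)]
In \eqref{eq:E}, choose $\omega_i=1/k$ and $\beta_i=\pi_i$. Lemma~\ref{lem:product} gives the inequality in Item a), and Example a) gives equality for $d=1$.

For Item b), let $\eps\le\eps_0$. Apply \eqref{eq:rad} to $(1-\lambda)O+\lambda Q$ and the measures in Property 2) of Lemma~\ref{lem:construct}. Joint convexity of the relative entropy gives $E_d(\eps)\le\lambda(E_d(\eps_0)+\eta)$. Letting $\eta\to0$ shows that $E_d/h$ is nondecreasing, which proves \eqref{eq:cd}. Item a) gives $c_1=2$ and $c_d\le d+1$. Finally, \eqref{eq:plane} gives $c_d\ge2.195/0.993>2.2$ for $d\ge2$.
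\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
We first construct the estimator for Item a). Write $L(G)=\prod_{j=1}^nG(X_j)$. Call a pair $(m_P,\Sigma_P)$ \emph{plausible} if $\max_{G\in\cG_\eps(P)}L(G)<e^T$.

We claim that the ellipsoids $\{a:\|a-m_P\|_P\le\eps\}$ of all plausible pairs have a common point. Otherwise, by compactness, finitely many of them have no common point, so their separation exceeds $\eps$. Choose $r<E_d(\eps)$ so that the corresponding finitely many maxima of $L$ are all less than $e^{nr}$. Summing \eqref{eq:cert} over the sample then gives a contradiction.

Let $\hat m$ be the common point of least Euclidean norm, with $\hat m=0$ if no pair is plausible. It is a semialgebraic, hence Borel, function of the sample. Its error is at most $\eps$ whenever the true pair is plausible.

It remains to bound the probability that the true pair is not plausible. We adapt the mixture argument of~\cite{BK99}, used for moment classes in~\cite{AKJ21}, so that the prefactor depends on $T$ rather than on $n$. Let $\cG=\cG_\eps(P)$ for the true $P$, let $\Pi$ be the uniform probability measure on $\cG$ within its affine hull, and put
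\begin{align*}
W=\int L(G)\dd\Pi(G),\qquad W'=\int L\Bigl(\frac{1+G}2\Bigr)^{-1}\dd\Pi(G).
\end{align*}
Clearly $\E W=1$. The bound $\E_P\sqrt G\ge(1+\eps^2)^{-1/2}$ holds for the generators of $\cG$, and by concavity it holds on all of $\cG$. Moreover,
\begin{align*}
\frac2{1+G}=1-\frac{G-1}2+\frac{(G-1)^2}{2(1+G)}\le1-\frac{G-1}2+(\sqrt G-1)^2.
\end{align*}
Thus $\E_P[2/(1+G)]\le3-2(1+\eps^2)^{-1/2}\le1+\eps^2$. By Proposition~\ref{prop:E}a),
\begin{align*}
\E W'\le(1+\eps^2)^n\le e^{kT}.
\end{align*}

Let $\eta=1/T$, and let $G^*$ maximize $L$ on $\cG$. The map $G\mapsto(1-\eta)G^*+\eta(1+G)/2$ is a homothety of ratio $\eta/2$ from $\cG$ into itself. Concavity of the logarithm and Jensen's inequality give
\begin{align*}
W\ge(\eta/2)^gL(G^*)^{1-\eta}\int L\Bigl(\frac{1+G}2\Bigr)^{\eta}\dd\Pi(G)\ge(\eta/2)^gL(G^*)^{1-\eta}(W')^{-\eta}.
\end{align*}
By H\"older's inequality, $\E\bigl[(W(W')^\eta)^{1/(1+\eta)}\bigr]\le e^{kT\eta/(1+\eta)}$. Markov's inequality now gives
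\begin{align*}
P^n\bigl(L(G^*)\ge e^T\bigr)\le\Bigl((2/\eta)^ge^{-(1-(k+1)\eta)T}\Bigr)^{1/(1+\eta)}\le(2/\eta)^ge^{-(1-(k+2)\eta)T}.
\end{align*}
This is \eqref{eq:pn}.

Next we prove Item b). In both cases $nE_d(\eps)\to\infty$, so Item a) supplies the upper bound on $p_{n,d}(\eps)$. For the lower bound, fix $\eps_0$ with $\eps\le\eps_0$ for all large $n$, fix $\eta>0$, and apply Lemma~\ref{lem:construct}. Put
\begin{align*}
\bar Q=(1-\lambda)O+\lambda Q,\qquad \bar P_i=(1-\lambda)O+\lambda P_i,
\end{align*}
and note that $n\lambda\to\infty$. Attach to each observation the label of the mixture component from which it was drawn; an estimator simply ignores the labels.

The log-likelihood ratio $S_i$ of $\bar Q^n$ to $\bar P_i^n$ for the labeled sample is a sum of $n$ independent terms. Under $\bar Q$, each term has mean $\lambda D(Q\|P_i)$ and second moment $O(\lambda)$, because $\mathrm dQ/\mathrm dP_i$ is bounded. By Chebyshev's inequality, $S_i\le n\lambda(E_d(\eps_0)+2\eta)$ with $\bar Q^n$-probability $1-o(1)$.

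The separation of the $\bar P_i$ exceeds $\eps$. So, for any estimator, the $k$ events $\{\|\hat m-m_{\bar P_i}\|_{\bar P_i}>\eps\}$ cover the sample space, and one of them has $\bar Q^n$-probability at least $1/k$. A change of measure gives, for large $n$,
\begin{align*}
p_{n,d}(\eps)\ge\frac1{2k}\exp\Bigl(-nh(\eps)\,\frac{E_d(\eps_0)+2\eta}{h(\eps_0)}\Bigr).
\end{align*}
If $\eps$ is fixed, take $\eps_0=\eps$ and let $\eta\to0$. If $\eps\to0$, let first $\eta\to0$ and then $\eps_0\to0$, and use \eqref{eq:cd}.

For Item c), fix $\eta\in(0,1)$ and put $\eps_\pm^2=(1\pm\eta)c_d\log(1/\delta)/n$. By Item b), eventually $p_{n,d}(\eps_+)<\delta<p_{n,d}(\eps_-)$. Hence $\eps_-\le R(n,d,\delta)\le\eps_+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:high}]
We use two published inequalities.
\begin{itemize}
\item The matrix Chernoff bound~\cite[Theorem 1.1]{T12}. Let $Y_j$ be independent symmetric $k\times k$ matrices with $0\preceq Y_j\preceq I$ and $\sum_j\E Y_j\preceq\mu I$. Then, for $s\ge\mu$,
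\begin{align}\label{eq:tropp}
\Pr\Bigl(\lambda_{\max}\Bigl(\sum_jY_j\Bigr)\ge s\Bigr)\le k(e\mu/s)^s.
\end{align}
\item Bousquet's inequality~\cite{B02}. Let $Z=\sup_f\frac1n\sum_jf(X_j)$, where $f$ ranges over a countable class of centered functions with $|f|\le B$ and variance at most $1$. With probability at least $1-e^{-\Lambda}$,
\begin{align}\label{eq:bousquet}
Z\le\E Z+\sqrt{\frac{2\Lambda(1+2B\,\E Z)}n}+\frac{B\Lambda}{3n}\le2\E Z+\sqrt{\frac{2\Lambda}n}+\frac{4B\Lambda}{3n}.
\end{align}
\end{itemize}
We prove Item a) in three steps. By affine equivariance, assume that $m_P=0$ and $\Sigma_P=I$. Then $\E v_jv_j^{\mathrm T}=I$.

\emph{Step 1: the weights.} All weights are positive, so the matrices $A_l$ have a common range, on which inversion reverses the order. Since $w_j^{(1)}\le w_j^{(0)}$, induction gives $w_j^{(l+1)}\le w_j^{(l)}$ and $A_{l+1}\preceq A_l$. By \eqref{eq:iter},
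\begin{align*}
1=(1-\xi)\sum_jw_j^{(l+1)}+\gamma\operatorname{tr}(A_l^+A_{l+1})\le(1-\xi)\sum_jw_j^{(l+1)}+\xi.
\end{align*}
So the weights always have sum at least $1$. The normalized weights $p_j=w_j^{(l)}/\sum_iw_i^{(l)}$ therefore satisfy
\begin{align}\label{eq:cap}
p_j\le w_j^{(l)}\le\frac1{n(1-\xi)}.
\end{align}

\emph{Step 2: the weighted second moments.} Put
\begin{align*}
s=\frac{\Lambda}{\log K},\qquad b=\frac{eKn}{s},\qquad Y_j=\frac{v_jv_j^{\mathrm T}}{b+|v_j|^2}.
\end{align*}
By \eqref{eq:tropp} with $\mu=n/b$, the inequality $\sum_jY_j\preceq sI$ fails with probability at most $kK^{-s}=\delta/3$. By Markov's inequality, $\frac1n\sum_j|v_j|^2\le e^\Lambda$ fails with probability at most $\delta/3$. Assume that both hold.

Let $\lambda_l=\lambda_{\max}(A_l)$ and $\lambda=\max\{\lambda_l,\gamma b/(1-\xi)\}$. Since $v_j$ lies in the range of $A_l$, we have $v_j^{\mathrm T}A_l^+v_j\ge|v_j|^2/\lambda$. We also have $1-\xi\ge\gamma b/\lambda$. Hence
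\begin{align*}
A_{l+1}\preceq\frac{\lambda}{n\gamma}\sum_jY_j\preceq\frac{s\lambda}{n\gamma}I.
\end{align*}
As $s/(n\gamma)=1-1/\log K$ and $sb/n=eK$, this says that
\begin{align*}
\lambda_{l+1}\le\max\Bigl\{\Bigl(1-\frac1{\log K}\Bigr)\lambda_l,\ \frac{eK}{1-\xi}\Bigr\}.
\end{align*}
Since $\lambda_0\le e^\Lambda/(1-\xi)$, we obtain for all $l\ge\Lambda\log K$ and all unit vectors $u\in\R^d$ that
\begin{align}\label{eq:second}
\sum_jp_j\langle u,X_j\rangle^2\le\lambda_l\le\frac{eK}{1-\xi}.
\end{align}

\emph{Step 3: the weighted mean.} Put
\begin{align*}
\theta=\frac{2\xi-1}{2\sqrt{\xi(1-\xi)}},\qquad B=\sqrt{\frac{Kn}\Lambda},\qquad\psi(t)=\min\{(t-\theta)_+,B\}.
\end{align*}
Since $B^2\xi=Kk/(\log K-1)\ge1$, we have $\theta\ge-1/(2\sqrt\xi)\ge-B/2$. Thus, for all real $t$,
\begin{align}\label{eq:split}
t\le\theta+\psi(t)+(t-B/2)_+\le\theta+\psi(t)+\frac{t^2}{2B}.
\end{align}
If $t$ is a random variable with mean $0$ and variance $1$, then
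\begin{align*}
\E\psi(t)\le\frac{\E|t-\theta|-\theta}2\le\frac{\sqrt{1+\theta^2}-\theta}2=\frac12\sqrt{\frac{1-\xi}\xi}.
\end{align*}
Let
\begin{align*}
Z=\sup_{|u|=1}\frac1n\sum_j\bigl(\psi(\langle u,X_j\rangle)-\E\psi(\langle u,X_j\rangle)\bigr).
\end{align*}
By continuity, a countable dense set of $u$ suffices. The function $\psi$ is $1$-Lipschitz, so each summand has variance at most $1$. Symmetrization and the contraction principle~\cite[Chapter 11]{BLM13} give
\begin{align*}
\E Z\le2\,\E\Bigl|\frac1n\sum_j\sigma_jX_j\Bigr|\le2\sqrt{d/n},
\end{align*}
where the $\sigma_j$ are independent random signs. By \eqref{eq:bousquet}, with probability at least $1-\delta/3$,
\begin{align*}
Z\le4\sqrt{\frac dn}+\Bigl(\sqrt{\frac2e}+\frac43\Bigr)\sqrt{\frac{K\Lambda}n}.
\end{align*}

Now average \eqref{eq:split} at the points $t=\langle u,X_j\rangle$ with the weights $p_j$. Using $\psi\ge0$, \eqref{eq:cap} and \eqref{eq:second}, we get for every unit vector $u$
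\begin{align*}
\langle u,\hat m_l\rangle\le\theta+\frac1{2\sqrt{\xi(1-\xi)}}+\frac1{1-\xi}\Bigl(Z+\frac e2\sqrt{\frac{K\Lambda}n}\Bigr).
\end{align*}
The first two terms add up to $\sqrt{\xi/(1-\xi)}$, and $\sqrt{2/e}+4/3+e/2<4$. This proves \eqref{eq:student}.

We turn to Item b). For $K=e^2\sqrt k$ we have $\xi\le4\xi_*\le1/2$, because $\Lambda\le2\log(k/\delta)$. We also have $d/n\le\xi_*$, and $K\Lambda/n\le2e^2\xi_*$ because $\log k\le\sqrt k$. So \eqref{eq:student} gives the upper bound.

For the lower bound, apply Lemma~\ref{lem:finite} with
\begin{align*}
\eta=\frac18,\qquad M=512d,\qquad\tau=\Bigl\lfloor\frac{\log(\eta/\delta)}{\log M}\Bigr\rfloor,\qquad\zeta=\frac{d(\tau+1)}{8n}.
\end{align*}
Since $\tau+1\le\log(k/\delta)/\log k$, we have $\zeta\le\xi_*/8<1/2$, so $M$ is admissible. The binomial condition follows from Markov's inequality. Finally,
\begin{align*}
\tau+1\ge\frac12\Bigl(1+\frac{\log(\eta/\delta)}{\log M}\Bigr)=\frac{\log(64d/\delta)}{2\log(512d)}\ge\frac{\log(k/\delta)}{20\log k}.
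\end{align*}
Hence $\zeta\ge\xi_*/320$, and \eqref{eq:finite} gives the lower bound.

It remains to prove Item c). For $K=k/\log^2k$ we have $\xi/\xi_*\to1$, $d/n=o(\xi_*)$ and $K\Lambda/n=O(\xi_*/\log k)$. So \eqref{eq:student} gives the upper bound.

For the lower bound, fix $\eta\in(0,1/8]$ and $\xi_0<1$ with $\xi_*\le\xi_0$ eventually. Apply Lemma~\ref{lem:finite} with
\begin{align*}
M=\frac{4d}{\eta^2(1-\xi_0)},\qquad\tau=\Bigl\lfloor\frac{\log(\eta/\delta)}{\log M}\Bigr\rfloor,\qquad\zeta=\frac{(1-\eta)d\tau}n.
\end{align*}
Then $\tau\to\infty$, $\zeta\le\xi_*\le\xi_0$ and $\zeta/\xi_*\to1-\eta$. By Chebyshev's inequality, the binomial probability is at most $1/(\eta^2\tau)$, which is eventually below $\eta$. Letting $\eta\to0$ after taking the limit in \eqref{eq:finite} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:E}, Item c)]
The upper bound in \eqref{eq:Easy} follows from \eqref{eq:Eupper} with $\eta=1/\log k$.

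For the lower bound, fix $\eta\in(0,1)$ and put
\begin{align*}
M=k(1+\eps^2),\qquad K=\frac{M}{\log^2M},\qquad\xi=(1-\eta)h(\eps),\qquad r=\frac{\xi(\log K-1)}k.
\end{align*}
For large $k$ we have $K>e$ for all $\eps$. For large $n$, apply Theorem~\ref{th:high}a) with $\delta=3ke^{-nr}$, so that $\Lambda=nr$. We have
\begin{align*}
\frac{\xi}{1-\xi}\le(1-\eta)\eps^2,\qquad1-\xi\ge\eta,\qquad Kr\le\frac{\eps^2}{\log k}.
\end{align*}
Hence the right side of \eqref{eq:student} is at most
\begin{align*}
\eps\Bigl(\sqrt{1-\eta}+\frac4{\eta\sqrt{\log k}}\Bigr)+\frac4\eta\sqrt{\frac dn}.
\end{align*}
If $k$ exceeds a number depending only on $\eta$, this is less than $\eps$ for all large $n$. Then $p_{n,d}(\eps)\le3ke^{-nr}$, and Theorem~\ref{th:fixed}b) gives
\begin{align*}
E_d(\eps)\ge r=\frac{(1-\eta)h(\eps)}k\bigl(\log M-2\log\log M-1\bigr).
\end{align*}
Since $M\ge k$ and $\eta$ is arbitrary, \eqref{eq:Easy} holds uniformly in $\eps$. Letting $\eps\to0$ gives the statement about $c_d$.
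\end{proof}

\section{Open problems}
On the line, the bound \eqref{eq:rad} is attained on two points. In the plane, three points already give a smaller exponent for small $\eps$, and in high dimension $d+2$ points are asymptotically extremal. We have not evaluated \eqref{eq:E} in closed form for $d\ge2$.

\begin{problem}
Is the infimum in Theorem~\ref{th:div}c) always approached by measures on a common set of at most $d+2$ points? What is the numerical value of $c_2$?
\end{problem}

When $\delta$ is only polynomially small in $d$, Theorem~\ref{th:high} determines the minimax error up to a universal factor, but not the constant.

\begin{problem}
Let $\delta=d^{-a}$ with $a>0$ fixed, and let $d\to\infty$ and $n/d\to\infty$. Does $nR(n,d,\delta)^2/d$ converge, and what is its limit as a function of $a$?
\end{problem}

\end{document}
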